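\documentclass[onecolumn,amsmath,amssymb,notitlepage,a4paper,prx,nofootinbib]{revtex4-2}

\usepackage{amsthm}
\usepackage[colorlinks=true]{hyperref}

\def\Q{{\cal Q}}
\def\B{{\cal B}}
\def\T{{\cal T}}
\def\R{\mathbb{R}}
\def\id{\mathbb{I}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The logarithmic gap between quantum and band-limited time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a closed quantum system with energies in $[0,E]$, the average of a dichotomic observable is a function of time with amplitude at most $1$ and bandwidth at most $E$. We ask how much more than this quantum theory implies about $N$ samples of the function. Let $K_N$ be the least factor such that any $N$ samples of any signal with these two properties, once divided by it, have a quantum realization. We prove that $K_N=\frac{2}{\pi}\ln N+O(\ln\ln N)$, and that every uniform grid finer than the Nyquist grid is asymptotically extremal. We apply the method to the interpolation problem of Ara\'ujo, Garner and Navascu\'es. We find datasets of size $N$ for which band-limited interpolation returns the trivial interval $[-1,1]$, while quantum theory fixes the unobserved value up to $(\pi+o(1))/\ln N$. We also show that the gap between general and quantum rotation boxes of spin $J$ grows like $\frac1\pi\ln J$.
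\end{abstract}

\maketitle

\section{Introduction}

Suppose that we know the averages of a $\pm1$-valued observable at times $\tau_1,\ldots,\tau_N$, and that our only information on the system is that it is closed, with a Hamiltonian satisfying $0\leq H\leq E$. Which values can the average take at some other time $\tau$? Ara\'ujo, Garner and Navascu\'es \cite{AGN} formulated this question as a non-commutative optimization problem with differential constraints, and so obtained a convergent hierarchy of semidefinite programs (SDPs) for it. Manos, Weilenmann and Navascu\'es \cite{MWN} later gave hierarchies with explicit error bounds and found datasets that self-test the underlying system.

The same question has an answer that hardly uses quantum mechanics. The average is bounded by $1$ and contains no frequency above $E$, so one can treat it as an arbitrary band-limited signal. It is natural to wonder what is lost by doing so. One might expect an inequality of Grothendieck's type, stating that the two descriptions agree up to a universal constant.

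The closest results concern rotation boxes, a periodic version of the problem that also appears in \cite{AGN}. Quantum and general boxes of spin $J$ cannot be told apart with two angles \cite{Jones}, nor, for two outcomes, with any number of angles if $J\leq1$ \cite{Aloy}. Aloy et al.\ \cite{Aloy} proved that they differ for all $J\geq3/2$. For $J=3/2$ they found a functional with quantum maximum $1/\sqrt3$ and general maximum $5/8$, a ratio of about $1.08$. To our knowledge, no unbounded separation has been reported in either setting, and no bound has been given that holds uniformly over the sample times.

In this paper we determine the gap to leading order. Any $N$ samples of a band-limited signal have a quantum realization, with the same $E$, once they are divided by $\frac2\pi\ln N+O(\ln\ln N)$. This holds however the times are placed, and the constant $2/\pi$ is optimal. The same tools give the sharp constants in three related problems: the gap for rotation boxes, the gap that remains if the quantum model may use slightly more energy, and the gain of quantum over band-limited interpolation.

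There is a related literature in operator theory. The quantum maximum of a linear functional of the samples is the norm of a Toeplitz Schur multiplier on $[0,E]^2$, and near an off-diagonal corner of the square this is a Hankel multiplier. For analytic polynomials of degree $n$, Peller \cite{Peller} showed that the norm predual to Hankel Schur multipliers is at most $O(\ln n)$ times the supremum norm. The ratio is known to be unbounded, because power bounded operators need not be polynomially bounded \cite{Lebow,Pisier}. These results anticipate a logarithmic upper bound and some unbounded gap in the periodic case. They do not give the matching lower bound, the constants, or the dependence on the number of arbitrary sample times, and our proofs do not use them.

In section \ref{sec:def} we define the two sets of time series and state the main theorem. Section \ref{sec:upper} constructs the quantum model that gives the upper bound. Section \ref{sec:lower} introduces a witness showing that this model is asymptotically optimal, and treats rotation boxes. In section \ref{sec:interp} we turn to interpolation, and we conclude in section \ref{sec:conclusion}. The longer estimates are proven in the appendices.

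\section{Quantum and band-limited time series}
\label{sec:def}

Let $\Q_E$ be the set of functions
\begin{equation}
a(t)=\langle\psi,e^{iHt}Ae^{-iHt}\psi\rangle,\qquad t\in\R,
\label{quantum}
\end{equation}
where $\psi$ is a unit vector in an arbitrary Hilbert space, $0\leq H\leq E$, and $A$ is self-adjoint with $\|A\|\leq1$. In \cite{AGN} the state is general and $A^2=\id$. This gives the same set: one can apply the GNS construction to the state, and replace $(\psi,H,A)$ by
\begin{equation}
\psi\oplus0,\qquad H\oplus H,\qquad \begin{pmatrix}A&\sqrt{\id-A^2}\\ \sqrt{\id-A^2}&-A\end{pmatrix}.
\end{equation}
The set $\Q_E$ is convex (take direct sums), symmetric under $a\to-a$, and invariant under time translations.

By the \emph{spectrum} of a bounded function we mean the support of its Fourier transform, with $e^{i\omega t}$ having frequency $\omega$. Let $\B_E$ be the set of continuous functions $b:\R\to[-1,1]$ with spectrum in $[-E,E]$. By the Paley--Wiener--Schwartz and Phragm\'en--Lindel\"of theorems \cite{Boas,Levin}, a function $b:\R\to[-1,1]$ belongs to $\B_E$ if and only if it extends to an entire function of exponential type at most $E$, and in that case
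\begin{equation}
|b(z)|\leq e^{E|\im z|}.
\label{growth}
\end{equation}
Replacing $H$ by $H-E/2$ in eq.~(\ref{quantum}) shows that $\Q_E\subset\B_E$.

\begin{definition}
For a finite set of times $\T\subset\R$, let $K(\T)$ be the infimum of all $K>0$ with the following property: for each $b\in\B_E$ there is $a\in\Q_E$ such that $b=Ka$ on $\T$. We write $K_N:=\sup_{|\T|=N}K(\T)$.
\end{definition}

Thus $1/K(\T)$ is the visibility with which quantum systems can reproduce all band-limited data on $\T$. By duality, $K(\T)$ is also the largest ratio between the band-limited and the quantum supremum of a linear functional of the samples.

\begin{theorem}
\label{theo:main}
As $N\to\infty$,
\begin{equation}
K_N=\frac2\pi\ln N+O(\ln\ln N).
\end{equation}
For each fixed $0<\Delta<\pi/E$, the same formula holds for $K(\{\Delta,2\Delta,\ldots,N\Delta\})$, with an implied constant that depends on $E\Delta$.
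\end{theorem}

From now on we choose units in which $E=1$, and write $\Q,\B$ for $\Q_1,\B_1$. Implied constants are absolute, except where the grid spacing $\Delta$ is involved.

\section{A quantum model for band-limited data}
\label{sec:upper}

For $\kappa\in L^1(\R)$ and bounded continuous $b$, define the filtered signal and the \emph{response} of the filter by
\begin{equation}
(\kappa\star b)(t):=\int\kappa(s)b(t+s)\,ds,\qquad \check\kappa(\omega):=\int\kappa(s)e^{i\omega s}ds.
\end{equation}
The spectrum of $\kappa\star b$ lies in that of $b$ and in the support of $\check\kappa$. If $\check\kappa=1$ on a non-degenerate compact interval $I$ containing the spectrum of $b$, then\footnote{By modulation we can assume that $I$ is centered at $0$. Take a Schwartz function $\chi$ with spectrum in $I$ and $\chi(0)=1$. The identity holds for the integrable functions $b((1-\delta)t)\chi(\delta t)$, whose spectrum lies in $I$. Let $\delta\to0$ and use dominated convergence.} $\kappa\star b=b$. We denote by $k_\sigma\geq0$ the Fej\'er kernel, with response $(1-|\omega|/\sigma)_+$.

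Our building block is the standard quantum clock \cite{Holevo}. Its Hilbert space is the subspace of $L^2(\R)$ formed by the functions $f(s)=(2\pi)^{-1/2}\int_0^1\varphi_f(x)e^{ixs}dx$, with $\varphi_f\in L^2[0,1]$. Its Hamiltonian $H=-i\,d/ds$ satisfies $0\leq H\leq1$. Let $A_v$ be the compression to this space of multiplication by a bounded function $v$. Since $e^{-iHt}f(s)=f(s-t)$, we have
\begin{equation}
\langle f,e^{iHt}A_ve^{-iHt}g\rangle=(\kappa\star v)(t),\qquad \kappa=\bar fg,\qquad \check\kappa(\omega)=\int\overline{\varphi_f(x+\omega)}\,\varphi_g(x)\,dx.
\label{clock}
\end{equation}
This response always vanishes at $\omega=\pm1$, so the difficulty lies at the edges of the band. To approach them we use Landau's square-root factorization \cite{Landau}; see \cite{Haase} for a related use of factorizations in operator theory. Let $\gamma_j=\binom{2j}{j}4^{-j}$ be the Taylor coefficients of $(1-z)^{-1/2}$. They satisfy $\sum_{i+j=l}\gamma_i\gamma_j=1$, and $\gamma_j^2\leq1/(\pi j)$ for $j\geq1$. Hence
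\begin{equation}
G_n:=\sum_{j=0}^{n-1}\gamma_j^2\leq\frac1\pi\ln n+2.
\end{equation}

\begin{lemma}
\label{lemma:clock}
If $b\in\B$ and $0<\sigma\leq1$, then $k_\sigma\star b\in\Q$. If $n\geq2$ and $v$ is a continuous complex function with $|v|\leq1$ and spectrum in $[0,1-1/n]$, then $\re v\in G_n\Q$.
\end{lemma}

\begin{proof}
For the first claim, take $\varphi_f=\varphi_g=\sigma^{-1/2}1_{[0,\sigma]}$ and $v=b$ in eq.~(\ref{clock}).

For the second, take $\varphi_g(x)=\sqrt n\,\gamma_{\lfloor nx\rfloor}$ on $[0,1)$ and $\varphi_f(x)=\varphi_g(1-x)$. Then $\|f\|^2=\|g\|^2=G_n$ and $\check\kappa(\omega)=(\varphi_g*\varphi_g)(1-\omega)$. This convolution is linear between consecutive multiples of $1/n$. At $(l+1)/n$, for $0\leq l<n$, it equals $\sum_{i+j=l}\gamma_i\gamma_j=1$. Therefore $\check\kappa=1$ on $[0,1-1/n]$, and $\kappa\star v=v$. It follows that
\begin{equation}
\psi=\frac{f\oplus g}{\sqrt{2G_n}},\qquad H\oplus H,\qquad A=\begin{pmatrix}0&A_v\\A_v^\dagger&0\end{pmatrix}
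\label{model}
\end{equation}
generate the time series $\re v/G_n$.
\end{proof}

Next we separate a signal from the part of it that lies near the edges. The bound in the following lemma is a case of the Boas--Kac inequality \cite{BoasKac}.

\begin{lemma}
\label{lemma:split}
For $b\in\B$, let $u_b:=(2k_{1/2}(s)e^{-is})\star b$. Then $|u_b|\leq1$, the spectrum of $u_b$ lies in $[1/2,1]$ and in that of $b$, and
\begin{equation}
b=2\,k_1\star b-k_{1/2}\star b+\re u_b.
\label{split}
\end{equation}
\end{lemma}

\begin{proof}
The filter defining $u_b$ has response $2(1-2|\omega-1|)_+$, which gives the claim on the spectrum. On $[-1,1]$, the right-hand side of eq.~(\ref{split}) has response $2(1-|\omega|)-(1-2|\omega|)_++(2|\omega|-1)_+=1$. This proves the identity.

Let $P\geq0$ be bounded and continuous, with spectrum in $[-1,1]$, and fix $t$. The function $s\mapsto k_{1/2}(s)P(t+s)$ is non-negative and integrable, with spectrum in $[-3/2,3/2]$. Its $2\pi$-periodization is thus a non-negative function of the form $c_0+2\re(c_1e^{is})$, and so $2|c_1|\leq c_0$. That is,
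\begin{equation}
|u_P|\leq k_{1/2}\star P.
\label{boaskac}
\end{equation}
Taking $P=1\pm b$ and using $u_1=0$, we get $|u_b|\leq1\pm k_{1/2}\star b$. Hence $|u_b|\leq1$.
\end{proof}

By the two lemmas and the convexity and symmetry of $\Q$,
\begin{equation}
\B_{1-1/n}\subset(3+G_n)\Q.
\label{guard}
\end{equation}
For a signal that fills the whole band, we will move the spectrum of $u_b$ away from the edge without changing its values at the sample times. The next lemma, which builds on polynomials of Hal\'asz's type \cite{LSV}, allows us to move it by about $N^{-2}$.

\begin{lemma}
\label{lemma:peak}
Let $N\geq3$ and $\epsilon=1/\ln N$. There is an integer $D=O(N^2\ln^5N)$, depending only on $N$, such that for any $z_1,\ldots,z_N$ on the unit circle some polynomial $q$ of degree at most $D$ satisfies
\begin{equation}
q(0)=0,\qquad q(z_1)=\cdots=q(z_N)=1,\qquad \max_{|z|=1}|q(z)|\leq e^{4\epsilon}.
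\end{equation}
\end{lemma}

\begin{proof}
For $0<\eta<1$, put $r=1-\eta$, $d_\eta=\lceil\eta^{-1}\ln(2/\eta)\rceil$ and
\begin{equation}
R_\eta(z):=(1-z)\frac{1-(rz)^{d_\eta}}{1-rz}.
\end{equation}
This is a polynomial of degree $d_\eta$, with $R_\eta(0)=1$ and $R_\eta(1)=0$. On the unit circle,
\begin{equation}
|R_\eta|\leq\frac{2(1+r^{d_\eta})}{1+r}\leq\frac{1+\eta/2}{1-\eta/2}\leq e^{2\eta}.
\end{equation}
By the maximum principle, $|R_\eta(z)|\leq e^{2\eta}\max(1,|z|)^{d_\eta}$ for all $z$.

Set $\eta=\epsilon/(Nd_\epsilon)$ and $\Pi(z):=\prod_kR_\eta(\bar z_kz)$. Then $\Pi(0)=1$, $\Pi(z_k)=0$, and $|\Pi|\leq e^{2\epsilon/d_\epsilon}$ on the circle. The polynomial $q:=R_\epsilon\circ\Pi$ has the three required properties, and its degree is $D=Nd_\epsilon d_\eta=O(N^2\ln^5N)$.
\end{proof}

Now let $\T=\{\tau_1,\ldots,\tau_N\}$ and $b\in\B$. Put $n=2D$, apply Lemma \ref{lemma:peak} to $z_k=e^{-i\tau_k/n}$, and define
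\begin{equation}
v_b(t):=e^{-4\epsilon}q(e^{-it/n})\,u_b(t).
\end{equation}
The factor $q(e^{-it/n})$ has frequencies in $[-1/2,-1/n]$, so $v_b$ has spectrum in $[0,1-1/n]$. Moreover $|v_b|\leq1$, and $u_b=e^{4\epsilon}v_b$ on $\T$. Lemma \ref{lemma:clock} and eq.~(\ref{split}) then give
\begin{equation}
K(\T)\leq3+e^{4\epsilon}G_{2D}\leq\frac2\pi\ln N+O(\ln\ln N).
\label{upper}
\end{equation}
This is the upper bound in Theorem \ref{theo:main}.

\begin{remark}
The bound extends to any number of outcomes and settings. Let $(P_o(t))_o$ be outcome probabilities with spectrum in $[-1,1]$. By eq.~(\ref{boaskac}) and $u_1=0$, for either sign the operators
\begin{equation}
\begin{pmatrix}A_{k_{1/2}\star P_o}&\pm A_{v_{P_o}}\\ \pm A_{v_{P_o}}^\dagger&A_{k_{1/2}\star P_o}\end{pmatrix}
\end{equation}
form a POVM. In the state (\ref{model}), the statistics of the two POVMs differ by $2\re v_{P_o}/G_n$. On $\T$, eq.~(\ref{split}) thus expresses $P$ as an affine combination of four quantum behaviors, with coefficients whose moduli add up to $3+e^{4\epsilon}G_{2D}$. The states and coefficients do not depend on $P$, so they serve for all settings at once.
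\end{remark}

\section{A witness for non-quantum time series}
\label{sec:lower}

To probe the upper edge of the band we move to imaginary time, and define
\begin{equation}
F_b(y):=e^{-y}b(-iy),\qquad y\geq0.
\end{equation}
A frequency $\omega$ enters $F_b(y)$ with weight $e^{-(1-\omega)y}$. By eq.~(\ref{growth}), $|F_b|\leq1$ for $b\in\B$.

Throughout this section $n$ is a large integer, and
\begin{equation}
L:=\ln n,\qquad Y:=L^5,\qquad\beta:=L^{-2},\qquad\sqrt L\leq\alpha\leq L^4,\qquad w:=\beta+i\alpha.
\label{parameters}
\end{equation}
All estimates are uniform in $\alpha$. Our witness is the linear functional
\begin{equation}
W(b):=\frac2\pi e^{\pi\alpha/2}\int_0^\infty y^{w-1}e^{-y/n}F_b(Y+y)\,dy.
\end{equation}
It measures how strongly $F_b$ oscillates at frequency $\alpha$ in the variable $\ln y$. The next two propositions show that a band-limited signal can accumulate a contribution from every scale up to $n$, while a quantum one cannot.

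\begin{prop}
\label{prop:quantum}
Let $a$ have the form (\ref{quantum}), with $\|A\|\leq1$ and $-\frac1{4n}\leq H\leq1+\frac1{4n}$. Then
\begin{equation}
|W(a)|\leq1+O\left(\frac1L+\frac{\ln L}{\sqrt\alpha}\right).
\end{equation}
\end{prop}

\begin{prop}
\label{prop:signal}
There exists $b_n\in\B$, a trigonometric polynomial of degree at most $n$ in the variable $t/n$, such that
\begin{equation}
W(b_n)=\frac L\pi+O(\ln L)
\label{violation}
\end{equation}
and, for all complex $z$,
\begin{equation}
|b_n(z)|\geq\frac14e^{-\pi\alpha}\left(e^{|\im z|}-1\right).
\label{sinetype}
\end{equation}
\end{prop}

Both are proven in Appendix \ref{app:witness}. To use them with finitely many samples, note that $W$ essentially depends only on imaginary times up to $2nY$. Indeed, $\int_0^\infty y^{\beta-1}e^{-y/n}dy=n^\beta\Gamma(\beta)=O(L^2)$, and the range $y\geq nY$ contributes $O(e^{-Y})$ to this integral. Hence, for $d\in\B$,
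\begin{equation}
|W(d)|\leq O(e^{\pi\alpha/2})\left(L^2\sup_{0<y\leq2nY}|F_d(y)|+e^{-Y}\right).
\label{tail}
\end{equation}
On a grid finer than the Nyquist grid, $N$ samples determine $F_b(y)$ for $y$ up to almost $N^2$. This is the content of the following lemma, also proven in Appendix \ref{app:witness}.

\begin{lemma}
\label{lemma:sampling}
For each $0<\Delta<\pi$ there is $c>0$ such that, if $M\geq1$ and $d\in\B$ satisfies $d(k\Delta)=0$ for all integers $|k|\leq M$, then
\begin{equation}
|F_d(y)|\leq3\exp\left(-\frac{cM^2}{M+y}\right)\qquad\mbox{for all }y>0.
\end{equation}
\end{lemma}

We can now finish the proof of Theorem \ref{theo:main}. After a translation, the grid contains the times $k\Delta$ with $|k|\leq M:=\lfloor(N-1)/2\rfloor$. Take $n=\lfloor M^2/\ln^{12}M\rfloor$ and $\alpha=L^4$. Suppose that $b_n=Ka$ on the grid, with $a\in\Q$. Then $d:=(b_n-Ka)/(1+K)$ belongs to $\B$ and vanishes on the grid.

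Since $M+2nY=O(M^2/L^7)$, Lemma \ref{lemma:sampling} bounds the supremum in eq.~(\ref{tail}) by $3e^{-c'L^7}$ for some $c'>0$. In particular $W(d)=O(1/L)$. By Propositions \ref{prop:quantum} and \ref{prop:signal},
\begin{equation}
\frac L\pi-O(\ln L)\leq|W(b_n)|\leq K\left(1+O(1/L)\right)+(1+K)\,O(1/L).
\end{equation}
As $L=2\ln N-O(\ln\ln N)$, we obtain $K\geq\frac2\pi\ln N-O(\ln\ln N)$. Together with eq.~(\ref{upper}), this proves Theorem \ref{theo:main}.

\subsection{Rotation boxes and energy overheads}

We describe a two-outcome rotation box with a fixed axis by the difference of its outcome probabilities. The general boxes of spin $J$ then form the set ${\cal R}_J$ of real trigonometric polynomials of degree at most $2J$ that are bounded by $1$. The quantum ones form the convex set $\Q^{\rm rot}_J$ of functions $\theta\mapsto\langle\psi,e^{iS\theta}Ae^{-iS\theta}\psi\rangle$, with $\psi$ and $A$ as before and $S$ self-adjoint with spectrum in $\{-J,-J+1,\ldots,J\}$ \cite{Aloy}.

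\begin{theorem}
\label{theo:rotation}
As $J\to\infty$ and $h\to0^+$, respectively,
\begin{align}
\inf\{K>0:{\cal R}_J\subset K\Q_J^{\rm rot}\}&=\frac1\pi\ln J+O(\ln\ln J),\label{rot}\\
\inf\{K>0:\B_1\subset K\Q_{1+h}\}&=\frac1\pi\ln\frac1h+O\left(\ln\ln\frac1h\right).\label{overhead}
\end{align}
\end{theorem}

\begin{proof}
Both lower bounds follow from Propositions \ref{prop:quantum} and \ref{prop:signal} with $\alpha=L^4$. For eq.~(\ref{rot}), take $n=2J$, $t=n\theta$ and $H=(S+J)/n$. For eq.~(\ref{overhead}), take $n=\lfloor1/(2h)\rfloor$ and subtract $h/2$ from the Hamiltonian.

The upper bound in eq.~(\ref{overhead}) is eq.~(\ref{guard}) with $n=\lceil(1+h)/h\rceil$, after rescaling time. For the upper bound in eq.~(\ref{rot}), put again $n=2J$ and $t=n\theta$, so that ${\cal R}_J\subset\B$ and Lemma \ref{lemma:split} applies. Replace the clock by the span of $e^{ijs/n}$, $0\leq j\leq n$, on a circle of length $2\pi n$. Eq.~(\ref{clock}) holds on the circle, with response $\sum_j\overline{\varphi_f(j+l)}\varphi_g(j)$ at frequency $l/n$.

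The periodizations of $k_1$ and $k_{1/2}$ are non-negative trigonometric polynomials of degree at most $n$ with unit mass. By the Fej\'er--Riesz theorem each has the form $|f|^2$, so $k_1\star b$ and $k_{1/2}\star b$ are quantum boxes. The choice $\varphi_g(j)=\varphi_f(n-j)=\gamma_j$ has response $1$ for $0\leq l\leq n$, so the model (\ref{model}), normalized with $G_{n+1}$, gives $\re u_b\in G_{n+1}\Q_J^{\rm rot}$. Hence ${\cal R}_J\subset(3+G_{2J+1})\Q_J^{\rm rot}$.
\end{proof}

\section{Application: Interpolation of null data}
\label{sec:interp}

We return to the problem of \cite{AGN}. Theorem \ref{theo:main} shows that some band-limited data are far from quantum. It does not yet show that quantum theory improves predictions from data that both descriptions allow. We therefore consider the dataset at the center of both sets, namely $a(\tau_1)=\cdots=a(\tau_N)=0$, with the times distinct. For a target time $\tau\notin\{\tau_k\}_k$, put
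\begin{align}
a^+&:=\sup\{a(\tau):a\in\Q,\ a(\tau_k)=0\mbox{ for all }k\},\nonumber\\
b^+&:=\sup\{b(\tau):b\in\B,\ b(\tau_k)=0\mbox{ for all }k\}.
\end{align}
The hierarchy of \cite{AGN} converges to the interval $[-a^+,a^+]$, whereas band-limited interpolation gives $[-b^+,b^+]$. By the definition of $K_{N+1}$, we always have $a^+\leq b^+\leq K_{N+1}a^+$.

\begin{theorem}
\label{theo:interp}
\begin{enumerate}
\item[(i)] For every large $N$ there exist a target $\tau$ and at most $N$ sample times, all within distance $2N$ of $\tau$, such that
\begin{equation}
b^+=1,\qquad a^+\leq\frac{\pi+o(1)}{\ln N}.
\end{equation}
\item[(ii)] For any target, any $N$ sample times and any $\Lambda\geq10$ with $\Lambda\geq N+\max_k|\tau_k-\tau|$,
\begin{equation}
b^+\leq\left(\frac1\pi\ln\Lambda+O(\ln\ln\Lambda)\right)a^+.
\end{equation}
In particular, the constant $\pi$ in (i) is optimal.
\end{enumerate}
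\end{theorem}

The proof is given in Appendix \ref{app:interp}. The sample times in (i) are zeros of the signal $b_n$. Any band-limited function that vanishes there must be close to a multiple of $b_n$, and the witness then forces this multiple to be small in the quantum case. On these data, no method that uses only the amplitude and bandwidth of the signal can exclude any value in $[-1,1]$. The quantum interval, in contrast, shrinks to a point as $N$ grows.

\section{Conclusion}
\label{sec:conclusion}

We have shown that a bound on the energy constrains $N$ samples of a time series more than the corresponding bound on the bandwidth does, by a factor that is $\frac2\pi\ln N$ to leading order in the worst case. The effect comes from the edges of the band: a fixed fractional energy overhead makes the factor bounded. For the hierarchies of \cite{AGN,MWN}, this means that the non-commutative structure can improve a prediction by an arbitrarily large factor, although for null data the factor is at most logarithmic in the number of samples.

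Our results are asymptotic and concern exact data. We have not determined the true order of the error terms, nor the precision needed to observe the gap. Two further questions remain open. In Theorem \ref{theo:interp}(i) the target lies among the sample times, and we do not know whether the same gain is possible when it comes after all of them. Also, if the samples may be spread over arbitrarily long windows, our bounds place the largest ratio $b^+/a^+$ only between $\frac1\pi\ln N$ and $\frac2\pi\ln N$, to leading order.

\appendix

\section{Properties of the witness}
\label{app:witness}

We use the parameters (\ref{parameters}) and assume that $n$ is sufficiently large.

\subsection{Proof of Proposition \ref{prop:quantum}}

Inner products are antilinear in the first argument. Define
\begin{equation}
H_0:=H+\frac1{2n},\qquad H_1:=1-H+\frac1{2n},\qquad\psi_0:=e^{-YH}\psi,\qquad\psi_1:=e^{-Y(1-H)}\psi.
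\end{equation}
Then $H_0,H_1\geq1/(4n)$, and
\begin{equation}
e^{-y/n}F_a(Y+y)=\langle e^{-yH_1}\psi_1,Ae^{-yH_0}\psi_0\rangle.
\end{equation}
The convex function $x\mapsto e^{-2Yx}+e^{-2Y(1-x)}$ attains its maximum over $[-\frac1{4n},1+\frac1{4n}]$ at the endpoints. Hence
\begin{equation}
\|\psi_0\|\|\psi_1\|\leq\frac{\|\psi_0\|^2+\|\psi_1\|^2}2\leq\frac{e^{Y/(2n)}+e^{-2Y}}2=\frac12+O(1/L).
\label{half}
\end{equation}

The vector-valued functions $V_0(y)=y^{w/2}e^{-yH_0}\psi_0$ and $V_1(y)=y^{\bar w/2}e^{-yH_1}\psi_1$ are integrable and square integrable for the measure $dy/y$. By the spectral theorem, their Mellin transforms $\tilde V_j(\xi)=\int_0^\infty y^{i\xi}V_j(y)\,dy/y$ are
\begin{equation}
\tilde V_0(\xi)=\Gamma\left(\tfrac w2+i\xi\right)H_0^{-w/2-i\xi}\psi_0,\qquad\tilde V_1(\xi)=\Gamma\left(\tfrac{\bar w}2+i\xi\right)H_1^{-\bar w/2-i\xi}\psi_1.
\end{equation}
Each of the two operator powers has norm at most $(4n)^{\beta/2}$. By Plancherel's theorem, the integral in the definition of $W(a)$ equals
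\begin{equation}
\int_0^\infty\langle V_1,AV_0\rangle\frac{dy}y=\frac1{2\pi}\int_\R\langle\tilde V_1,A\tilde V_0\rangle\,d\xi.
\end{equation}
Substituting $x=\xi+\alpha/2$, we arrive at
\begin{equation}
|W(a)|\leq\frac2\pi(4n)^\beta\|\psi_0\|\|\psi_1\|\,I,\qquad I:=\frac{e^{\pi\alpha/2}}{2\pi}\int_\R\left|\Gamma\left(\tfrac\beta2+ix\right)\Gamma\left(\tfrac\beta2+i(x-\alpha)\right)\right|dx.
\label{mellin}
\end{equation}

To bound $I$ we use Stirling's formula, in the form
\begin{equation}
\left|\Gamma\left(\tfrac\beta2+ix\right)\right|=\sqrt{2\pi}\,|x|^{(\beta-1)/2}e^{-\pi|x|/2}\left(1+O(1/|x|)\right),\qquad|x|\geq1,
\end{equation}
which is uniform in $0<\beta\leq1$. For $|x|\leq1$ we use $|\Gamma(\frac\beta2+ix)|\leq|\frac\beta2+ix|^{-1}$, a consequence of $\Gamma(z)=\Gamma(z+1)/z$. The range $1\leq x\leq\alpha-1$ contributes to $I$ at most
\begin{equation}
\alpha^\beta\int_1^{\alpha-1}\frac{1+O\left(\frac1x+\frac1{\alpha-x}\right)}{\sqrt{x(\alpha-x)}}\,dx\leq\alpha^\beta\left(\pi+O(\alpha^{-1/2})\right).
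\end{equation}
The range $|x|\leq1$ contributes $O(\alpha^{\beta-1/2}\ln(1/\beta))$. For $x\leq-1$ the integrand carries an extra factor $e^{-\pi|x|}$, so this range contributes $O(\alpha^{\beta-1/2})$. The range $x\geq\alpha-1$ follows from the symmetry $x\to\alpha-x$. Therefore
\begin{equation}
I\leq\alpha^\beta\left(\pi+O(\alpha^{-1/2}\ln L)\right).
\end{equation}
Since $(4n\alpha)^\beta=1+O(1/L)$, the proposition follows from eqs.~(\ref{half}) and (\ref{mellin}). \qed

\subsection{Proof of Proposition \ref{prop:signal}}

We start from an imaginary power of $1-\zeta$, the classical example of a bounded analytic function that keeps oscillating along a radius. With $r:=e^{-Y/n}$ and the principal branch, let
\begin{equation}
\Phi(\zeta):=e^{-\pi\alpha/2}\left(n(1-r\zeta)\right)^{-i\alpha},\qquad|\zeta|<1/r.
\end{equation}
Since $|\arg(1-r\zeta)|<\pi/2$, we have $e^{-\pi\alpha}\leq|\Phi|\leq1$. By Cauchy's estimate, the $j^{th}$ Taylor coefficient of $\Phi$ has modulus at most $r^j$. On the closed unit disc, the Taylor polynomial $\Phi_n$ of order $n$ thus differs from $\Phi$ by at most $\sum_{j>n}r^j\leq\delta:=ne^{-Y}$.

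Note that $L^2e^{\pi\alpha}\delta\to0$. Hence the polynomial $p:=\Phi_n/(1+\delta)$ satisfies
\begin{equation}
|p-\Phi|\leq2\delta,\qquad\tfrac12e^{-\pi\alpha}\leq|p|\leq1\qquad\mbox{for }|\zeta|\leq1.
\label{pbounds}
\end{equation}
Let $\bar p$ be the polynomial with conjugate coefficients, and define
\begin{equation}
b_n(z):=\frac12\left(e^{iz}p(e^{-iz/n})+e^{-iz}\bar p(e^{iz/n})\right).
\end{equation}
On $\R$ this function is real and bounded by $1$. Its frequencies are multiples of $1/n$ in $[-1,1]$, so $b_n\in\B$.

Eq.~(\ref{sinetype}) follows by the Hermite--Biehler argument \cite{Levin}. The function $\Theta(\zeta):=\zeta^n\bar p(1/\zeta)/p(\zeta)$ is analytic on the closed unit disc and has modulus $1$ on the circle, so $|\Theta|\leq1$. For $\im z\leq0$ and $\zeta=e^{-iz/n}$,
\begin{equation}
b_n(z)=\tfrac12e^{iz}p(\zeta)\left(1+e^{-iz}\Theta(\zeta)\right).
\end{equation}
With eq.~(\ref{pbounds}), this gives eq.~(\ref{sinetype}) in the lower half-plane. The upper half-plane follows by conjugation.

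It remains to evaluate $W(b_n)$. We have $2F_{b_n}(y)=p(e^{-y/n})+e^{-2y}\bar p(e^{y/n})$, and $|\bar p(e^{y/n})|\leq e^y$ because $p$ has degree at most $n$. Thus $2F_{b_n}(y)=\Phi(e^{-y/n})+O(\delta)$ for $y\geq Y$. The error contributes $O(e^{\pi\alpha/2}L^2\delta)=o(1)$ to $W$, and so
\begin{equation}
W(b_n)=\frac1\pi\int_0^\infty y^{w-1}\Psi(y)\,dy+o(1),\qquad\Psi(y):=e^{-y/n}\left(n\left(1-e^{-(y+2Y)/n}\right)\right)^{-i\alpha}.
\end{equation}
We split the integral at $1$, $y_0:=\alpha Y$ and $y_1:=n/\alpha$.
\begin{itemize}
\item On $[0,1]$ we have $|\Psi'|\leq1/n+\alpha/(2Y)\leq1$. The contribution is $\Psi(0)/w+O(1)=O(1)$.
\item On $[1,y_0]$ and $[y_1,\infty)$ we bound the integrand by $y^{\beta-1}e^{-y/n}$. The contributions are $O(\ln y_0)$ and $O(\ln\alpha)$, which are both $O(\ln L)$.
\item On $[y_0,y_1]$ we have $n(1-e^{-(y+2Y)/n})=y\exp\left(O(Y/y+y/n)\right)$ and $y^\beta=1+O(1/L)$. Hence
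\begin{equation}
y^{w-1}\Psi(y)=\frac1y\left(1+O\left(\frac1L+\frac{y_0}y+\frac y{y_1}\right)\right).
\end{equation}
The contribution is $\ln(y_1/y_0)+O(1)=L+O(\ln L)$.
\end{itemize}
Adding these up gives eq.~(\ref{violation}). \qed

\subsection{Proof of Lemma \ref{lemma:sampling}}

Let $X:=(M+\frac12)\Delta$ and $\lambda:=\pi/\Delta-1>0$. The function $g(z):=d(z)/\sin(\pi z/\Delta)$ is analytic on the square $|\re z|,|\im z|\leq X$. On the boundary of the square $|\sin(\pi z/\Delta)|\geq\frac13e^{\pi|\im z|/\Delta}$, and so $|g(z)|\leq3e^{-\lambda|\im z|}$ there.

Fix a real $x$ with $|x|\leq X/2$. On the same boundary,
\begin{equation}
\left|g(z)e^{-\lambda(z-x)^2/(2X)}\right|\leq3\exp\left(-\frac{\lambda|\im z|}2-\frac{\lambda(\re z-x)^2}{2X}\right)\leq3e^{-\lambda X/8}.
\end{equation}
By the maximum principle, $|d(x)|\leq|g(x)|\leq3e^{-\lambda X/8}$.

The function $e^{-iz}d(z)/3$ is therefore bounded by $1$ in the lower half-plane and by $e^{-\lambda X/8}$ on $[-X/2,X/2]$. Seen from $-iy$, this interval has harmonic measure
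\begin{equation}
\frac2\pi\arctan\frac X{2y}\geq\frac2\pi\,\frac X{X+2y}.
\end{equation}
The two-constants theorem gives $|F_d(y)|\leq3\exp\left(-\frac{\lambda X^2}{4\pi(X+2y)}\right)$, which implies the claim. \qed

\section{Proof of Theorem \ref{theo:interp}}
\label{app:interp}

\subsection{Part (i)}

Take $n=\lfloor Ne^{-10\sqrt{\ln N}}\rfloor$ and $\alpha=\sqrt L$. Then $L=(1+o(1))\ln N$ and $N/n\geq e^{10\alpha}$. Let $b:=b_n/\max_\R|b_n|$. This function belongs to $\B$, satisfies eq.~(\ref{sinetype}), and has $|W(b)|\geq(1-o(1))L/\pi$. By periodicity, there is $\tau\in[-\pi n,\pi n]$ with $|b(\tau)|=1$.

Eq.~(\ref{sinetype}) implies that all zeros of $b$ are real and simple. We take as sample times the zeros in $[-N,N]$. They lie within distance $N+\pi n\leq2N$ of $\tau$. There are at most $2n$ zeros in each period, so their number is at most $2N/\pi+2n\leq N$. Since $\pm b$ fit the data, $b^+=1$.

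Now let $a\in\Q$ vanish at the sample times. Then $g:=a/b$ is analytic on the disc $|z|\leq N$. At a non-real point $z$ of the circle $|z|=N$, eqs.~(\ref{growth}) and (\ref{sinetype}) give
\begin{equation}
|g(z)|\leq4e^{\pi\alpha}\left(1+\frac1{|\im z|}\right),\qquad\mbox{while}\qquad\left|1-\frac{z^2}{N^2}\right|=\frac{2|\im z|}N.
\end{equation}
Hence $|(1-z^2/N^2)g(z)|\leq16e^{\pi\alpha}$ on the circle, and so on the whole disc. It follows that $g=O(e^{\pi\alpha})$ for $|z|\leq N/2$ and, by Cauchy's estimate, that $g'=O(e^{\pi\alpha}/N)$ for $|z|\leq N/4$. Since $|\tau|\leq2nY\leq N/4$, we obtain
\begin{equation}
|g(z)-g(\tau)|=O\left(e^{\pi\alpha}nY/N\right)=O(e^{-6\alpha})\qquad\mbox{for }|z|\leq2nY.
\end{equation}

The number $g(\tau)=\pm a(\tau)$ lies in $[-1,1]$, so $d:=(a-g(\tau)b)/2$ belongs to $\B$. For $0<y\leq2nY$,
\begin{equation}
F_d(y)=\tfrac12\left(g(-iy)-g(\tau)\right)F_b(y)=O(e^{-6\alpha}).
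\end{equation}
Eq.~(\ref{tail}) then gives $W(d)=o(1)$. By Proposition \ref{prop:quantum},
\begin{equation}
|a(\tau)|\,|W(b)|\leq|W(a)|+o(1)\leq1+o(1),
\end{equation}
uniformly in $a$. Therefore $a^+\leq(\pi+o(1))/\ln N$. \qed

\subsection{Part (ii)}

We can assume that $\tau=0$. Let $b\in\B$ vanish at the sample times. We will reduce its bandwidth slightly while keeping these zeros and the value $b(0)$. Put $\epsilon:=1/\ln\Lambda$, $m:=\lceil\Lambda\ln^2\Lambda\rceil$ and $h:=1/m$, and define
\begin{equation}
\tilde b(z):=\frac{b(z)}{\prod_k(z-\tau_k)}\prod_k\left(\frac z{1-h}-\tau_k\right)=\frac{b(z)}{(1-h)^N}\prod_k\left(1+\frac{h\tau_k}{z-\tau_k}\right).
\end{equation}
This function is entire, of exponential type at most $1$, real on $\R$ and bounded on horizontal strips. It satisfies $\tilde b(0)=b(0)$ and vanishes at the points $(1-h)\tau_k$.

Fix $z$ with $|\im z|=\epsilon$ and $b(z)\neq0$, and let $\ell:=\epsilon-\ln|b(z)|\geq0$. Let $\nu(\rho)$ be the number of sample times within distance $\rho$ of $z$. Jensen's formula on the disc of radius $e\rho$ around $z$, together with eq.~(\ref{growth}), gives $\nu(\rho)\leq e\rho+\ell$. Also, $\nu\leq N$, and $\nu(\rho)=0$ for $\rho<\epsilon$. Hence
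\begin{equation}
\sum_k\frac1{|z-\tau_k|}=\int_\epsilon^\infty\frac{\nu(\rho)}{\rho^2}\,d\rho\leq e\ln\frac N\epsilon+\frac\ell\epsilon+1.
\end{equation}
Since $hN\leq\epsilon^2$ and $h|\tau_k|\leq\epsilon^2$, we get
\begin{equation}
\ln|\tilde b(z)|\leq\epsilon-\ell+2\epsilon^2+\epsilon^2\left(e\ln\frac N\epsilon+\frac\ell\epsilon+1\right)\leq C\epsilon,
\end{equation}
with $C$ an absolute constant. Here we used $\epsilon\ell\leq\ell$ and $\ln(N/\epsilon)\leq2/\epsilon$. If instead $b(z)=0$, then $\tilde b(z)=0$ as well. So $|\tilde b|\leq e^{C\epsilon}$ on both lines $\im z=\pm\epsilon$, and by the three-lines theorem also on $\R$.

The function $t\mapsto e^{-C\epsilon}\tilde b((1-h)t)$ thus belongs to $\B_{1-1/m}$, vanishes at the sample times, and equals $e^{-C\epsilon}b(0)$ at the origin. By eq.~(\ref{guard}),
\begin{equation}
b(0)\leq e^{C\epsilon}(3+G_m)\,a^+\leq\left(\frac1\pi\ln\Lambda+O(\ln\ln\Lambda)\right)a^+.
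\end{equation}
Taking the supremum over $b$ proves the inequality in (ii). Any configuration as in part (i) admits $\Lambda=3N$, and this shows that the constant $\pi$ there cannot be lowered. \qed

\end{document}
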